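\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}[section]

\title{On the recovery of a one-dimensional diffusion from the critical levels of an employee stock option}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
For the perpetual employee stock option with reward $\max\{l,x\}-K$, we ask what the two critical levels reveal about the underlying diffusion when the discount rate is known, both the drift and the volatility are unknown, and no prices are observed. The net guarantee $s=l-K$ ranges over $(0,+\infty)$, and $K$ is a non-decreasing $C^1$ function of $s$. For diffusions satisfying the Engelbert--Schmidt conditions, we characterize all pairs of continuous curves that occur as critical levels. These curves determine both coefficients if and only if the upper one tends to zero with $s$. Otherwise the consistent diffusions are parametrized by the price function of one American call. If the strike is proportional to the guarantee, only geometric Brownian motion has critical levels proportional to the guarantee.
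\end{abstract}

\section{Introduction}

Fix a discount rate $r>0$, and let $B$ be a standard Brownian motion on a filtered probability space. The price of a stock is modelled by a diffusion on $\mathcal I\triangleq(0,+\infty)$,
\begin{equation}\label{eq-X}
dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dB_t,\qquad X_0=x\in\mathcal I .
\end{equation}
{\it Every diffusion in this paper is required to satisfy the Engelbert--Schmidt conditions.}

\medskip
\noindent{\bf Assumption A.} The functions $\mu:\mathcal I\to\mathbb R$ and $\sigma:\mathcal I\to(0,+\infty)$ are Borel, and $(1+|\mu|)/\sigma^2$ is locally integrable on $\mathcal I$.
\medskip

Then \eqref{eq-X} has a weak solution, unique in law, up to the time $\zeta$ at which it leaves $\mathcal I$ (see \cite[Section 5.5]{KS}). We kill $X$ at $\zeta$, and we identify diffusions whose coefficients agree almost everywhere. We write $\theta(x)\triangleq rx-\mu(x)$ for the dividend rate.

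The employee stock option (ESO) of Guo and Shepp \cite{GS01} pays $\max\{l,X_\tau\}-K$ at a time $\tau$ chosen by its holder, where $K$ is the strike and $l>K$ is a guarantee. We consider a family of such contracts, indexed by the net guarantee $s=l-K$.

\medskip
\noindent{\bf Assumption B.} The strike is $K(s)$, where $K:[0,+\infty)\to[0,+\infty)$ is non-decreasing and continuously differentiable.
\medskip

This assumption is also in force throughout. The main examples are a fixed strike and a proportional strike $K(s)=\kappa s$. We put $l(s)\triangleq s+K(s)$, $K_0\triangleq K(0)$, and
\begin{equation}\label{eq-V}
g_s(x)\triangleq\max\{s,\,x-K(s)\},\qquad
V_s(x)\triangleq\sup_\tau E_x\big[e^{-r\tau}g_s(X_\tau)I_{\{\tau<\zeta\}}\big].
\end{equation}
In particular, $V_0$ is the price of the perpetual American call with strike $K_0$. We say that $X$ {\it has critical levels} $(a,b)$ if $a<b$ are continuous functions from $(0,+\infty)$ to $\mathcal I$ and
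\[
\{x\in\mathcal I: V_s(x)>g_s(x)\}=(a(s),b(s))\qquad\text{for every } s>0 .
\]
The holder then takes the guarantee at $a(s)$ and takes the stock at $b(s)$.

Huang and Song \cite[Theorem 3.1]{HS17} gave conditions on a general diffusion under which the continuation region is such an interval. They assume that $\theta$ is non-decreasing, and in that case the continuity of $a$ and $b$ is automatic (Remark \ref{rem-cont}). Their comparison principles \cite[Proposition 3.5]{HS17} show that a larger drift widens the interval, and that, under a convexity assumption, a larger volatility does too. This suggests the question studied here. Can a change of the drift be offset exactly by a change of the volatility, so that no holder behaves differently? More generally, which pairs of curves are critical levels, and of how many diffusions? The question suits employee options, whose exercise is recorded but which have no market price. The rate $r$ has to be known, since multiplying $(r,\mu,\sigma^2)$ by a positive constant leaves \eqref{eq-V} unchanged.

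Write $b_0\triangleq b(0+)$. Under Assumptions A and B we prove the following.
\begin{enumerate}
\item[(i)] If $b_0=0$, the critical levels determine both $\mu$ and $\sigma$ on the whole of $\mathcal I$, without any growth condition (Theorem \ref{thm-unique}). This is the case when $K_0=0$ and $\theta>0$. Among diffusions with $b_0=0$, the prices $V_s$ depend continuously on the critical levels (Proposition \ref{prop-stable}).
\item[(ii)] A pair of curves occurs as critical levels if and only if it satisfies explicit conditions of order and regularity, together with one integral inequality (Theorem \ref{thm-main}). The inequality is automatic for a fixed strike. For $K\equiv0$, {\it any} two increasing $C^1$ diffeomorphisms of $\mathcal I$ with $a(s)<s<b(s)$ are the critical levels of exactly one diffusion.
\item[(iii)] If $b_0>0$, as always happens when $K_0>0$, infinitely many diffusions share the same critical levels. They are parametrized by the call price $V_0$ on $(0,b_0]$, whose possible values we describe (Theorem \ref{thm-main}).
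\end{enumerate}
The diffusions that we construct are not claimed to have a monotone $\theta$ or a natural boundary at $0$, as is assumed in \cite{HS17}.

The closest earlier result that we know is due to Alfonsi and Jourdain \cite[Corollary 3.6]{AJ}. For a known constant dividend yield, they show that the exercise boundary of the perpetual put (or call), as a function of the strike, is in one-to-one correspondence with a continuous local volatility lying between positive constants. Ekstr\"om and Hobson \cite{EH11} and Hobson and Klimmek \cite{HK11} construct a diffusion with a prescribed drift from the values of a family of one-sided stopping problems. Klimmek \cite{K14} recovers both the scale function and the speed measure in one-sided problems with a running reward, from the values and the thresholds together. Kruse and Strack \cite{KrS19} fix the diffusion and recover a time-dependent transfer from the stopping boundary. We have not found a result that recovers both coefficients from the critical levels of a family of contracts alone.

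In a one-sided problem, smooth fit gives the logarithmic derivative of one fundamental solution at the threshold, so the inversion is local. Here smooth fit only relates the point $a(s)$ to the distant point $b(s)$. Both points move to the right as $s$ grows, so the equations look forwards and backwards at once. We prove uniqueness by finding a functional of two candidate diffusions that is monotone in $s$ and vanishes at both ends. We prove existence by a fixed point argument for zero strike, to which the general case is reduced by a change of variables.

Section 2 collects the properties of the direct problem. Uniqueness is proved in Section 3, and existence in Section 4.

\section{Some preliminaries on the diffusion and the critical levels}

By a {\it solution} we mean a function $u\in C^1(\mathcal I)$, with locally absolutely continuous derivative, such that
\begin{equation}\label{eq-L}
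\tfrac12\sigma^2u''+\mu u'-ru=0\qquad\text{a.e. on }\mathcal I.
\end{equation}
Let $S'(x)=\exp(-\int_1^x2\mu/\sigma^2)$ be the scale density. If $u$ is a non-zero solution, then $uu'/S'$ is strictly increasing, because its derivative is $((u')^2+2ru^2/\sigma^2)/S'$. This has two consequences.
\begin{enumerate}
\item[(S1)] If a non-zero solution has a zero, its derivative never vanishes. Hence a solution is determined by its values at two points. The solution $e_y$ with $e_y(y)=0$ and $e_y'(y)=1$ has the sign of $x-y$ at $x$.
\item[(S2)] If $u(y)>0$ and $u'(y)=0$, then $u'(x)$ has the sign of $x-y$. In particular, a positive solution has exactly one minimum point on each compact interval.
\end{enumerate}

Let $\psi$ and $\varphi$ be the increasing and the decreasing fundamental solution of the killed diffusion (see \cite[Chapter II]{BS02}). They are positive, $\psi'>0>\varphi'$, and $F\triangleq\psi/\varphi$ increases from $F(0+)=0$ to $F(+\infty)=+\infty$.

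For any solution $u$, the process $e^{-rt}u(X_t)$, stopped on leaving a compact interval, is a bounded martingale. Fatou's lemma and optional stopping give the following.
\begin{enumerate}
\item[(S3)] If $u\ge g_s$ on $\mathcal I$, then $u\ge V_s$. If $u=g_s$ at two points $y<z$, then $u\le V_s$ on $[y,z]$.
\end{enumerate}
The solutions are the functions $u$ for which $u/\varphi$ is affine in $F$. So (S3) yields the characterization of Dayanik and Karatzas \cite{DK03}: as a function of $F$, the ratio $V_s/\varphi$ is the smallest concave majorant of $g_s/\varphi$.

Suppose now that $X$ has critical levels $(a,b)$. The concave majorant is affine on the continuation region and lies below the extension of this affine piece. Hence there is a solution
\[
u_s=c_1(s)\psi+c_2(s)\varphi
\]
with $u_s=V_s$ on $[a(s),b(s)]$ and $u_s\ge g_s$ on $\mathcal I$. The majorant cannot touch at the convex corner $l(s)$ of $g_s$. Therefore $a(s)<l(s)<b(s)$, and
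\begin{equation}\label{eq-fit}
\begin{aligned}
u_s(a(s))&=s, & u_s'(a(s))&=0,\\
u_s(b(s))&=b(s)-K(s),\qquad & u_s'(b(s))&=1.
\end{aligned}
\end{equation}
The first line shows that $c_1,c_2>0$.

The monotonicity of $a$ and $b$ in the next proposition is a strict form of the one obtained for a fixed strike in \cite[Proposition 3.4]{HS17}. We always extend $b^{-1}$ to $\mathcal I$ by setting $b^{-1}=0$ on $(0,b_0]$.

\begin{proposition}\label{prop-direct}
Let $X$ have critical levels $(a,b)$.
\begin{enumerate}
\item[(i)] The functions $a$ and $b$ are strictly increasing. The functions $c_1,c_2$ are $C^1$, with $c_1'<0<c_2'$. The solution $w_s\triangleq\partial_su_s$ satisfies
\begin{equation}\label{eq-w}
w_s(a(s))=1,\qquad w_s(b(s))=-K'(s),\qquad w_s'<0 .
\end{equation}
\item[(ii)] We have $a(0+)=0$, $a(+\infty)=+\infty$ and $c_2(0+)=0$.
\item[(iii)] The functions $a^{-1}$ and $b^{-1}$ are locally absolutely continuous on $\mathcal I$. For almost every $x$,
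\begin{equation}\label{eq-coef}
\begin{aligned}
-w_s'(x)\,(a^{-1})'(x)&=2rs/\sigma^2(x)&&\text{if }x=a(s),\\
-w_s'(x)\,(b^{-1})'(x)&=2\big(\theta(x)-rK(s)\big)/\sigma^2(x)&&\text{if }x=b(s).
\end{aligned}
\end{equation}
In particular, $(a^{-1})'>0$ a.e.
\item[(iv)] Suppose that $b_0>0$, and let $u_0$ be the solution with $u_0(b_0)=b_0-K_0$ and $u_0'(b_0)=1$. Then $u_s\to u_0=c_1(0+)\psi$ in $C^1_{\rm loc}(\mathcal I)$ as $s\to0$. Moreover, $b_0>K_0$ and $V_0=u_0$ on $(0,b_0]$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $s<t$ and $d=u_t-u_s$. From \eqref{eq-fit}, $u_s\ge g_s$ and $u_t\ge g_t$, we get
\begin{equation}\label{eq-d}
d(a(s))\ge t-s\ge d(a(t)),\qquad d(b(s))\ge K(s)-K(t)\ge d(b(t)).
\end{equation}
Thus $d(a(s))>0\ge d(b(t))$, where $a(s)<l(s)<l(t)<b(t)$. By (S1), $d'<0$ on $\mathcal I$. Now \eqref{eq-d} gives $a(s)\le a(t)$ and $b(s)\le b(t)$. An equality would produce a zero of $d'$, by \eqref{eq-fit}.

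By \eqref{eq-d}, the solution $d/(t-s)$ equals $1$ at a point of $[a(s),a(t)]$ and equals $-(K(t)-K(s))/(t-s)$ at a point of $[b(s),b(t)]$. Since $a$, $b$ and $K'$ are continuous, it follows that $c_1$ and $c_2$ are $C^1$ and that $w_s$ has the stated values. By (S1), $w_s'<0$. Finally, $w_s/\varphi=c_1'F+c_2'$ is positive at $a(s)$ and non-positive at $b(s)$, which forces $c_1'<0<c_2'$.

(ii) By \eqref{eq-fit}, $c_1(s)/s=\gamma(a(s))$, where $\gamma=-\varphi'/(\psi'\varphi-\psi\varphi')$ is positive and continuous on $\mathcal I$. Since $c_1$ decreases, $\gamma(a(s))$ tends to $+\infty$ as $s\to0$ and to $0$ as $s\to+\infty$. So neither limit of $a$ lies in $\mathcal I$. Also $c_2(s)\le s/\varphi(a(s))\to0$ as $s\to0$.

(iii) With $d$ as above, \eqref{eq-fit} gives
\[
-d'(a(t))=\int_{a(s)}^{a(t)}u_s''\,dx,\qquad -d'(b(t))=\int_{b(s)}^{b(t)}u_s''\,dx .
\]
Let $s,t$ range over a compact subset of $(0,+\infty)$. By (i), the left sides are at least a positive constant times $t-s$. By \eqref{eq-L}, the integrands are bounded by a constant times $(1+|\mu|)/\sigma^2$. Hence $a^{-1}$ is locally absolutely continuous on $\mathcal I$, and $b^{-1}$ is so on $(b_0,+\infty)$. Since $b^{-1}$ is continuous and monotone, this extends across $b_0$. To obtain \eqref{eq-coef}, divide by the length of the interval of integration and let $t\downarrow s$ at a Lebesgue point of $1/\sigma^2$ and $\mu/\sigma^2$.

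(iv) The convergence follows from the second line of \eqref{eq-fit}. By (i) and (ii), $u_0=c_1(0+)\psi>0$, so $b_0>K_0$. For $x\le b_0$ and small $s$ we have $V_s(x)=u_s(x)$. Since $|V_s-V_0|\le s+K(s)-K_0$, we conclude that $V_0(x)=u_0(x)$.
\end{proof}

\begin{remark}\label{rem-cont}
If $\theta$ is non-decreasing, the continuity of $a$ and $b$ need not be assumed. The argument based on \eqref{eq-d} shows without it that $a,b$ are increasing and that $s\mapsto u_s$ is continuous. By (S2), $a(s)$ is the only zero of $u_s'$. It remains to see that $v(x)=u_s(x)-x+K(s)\ge0$ has only one zero. Any zero $y$ is a double zero larger than $a(s)$, so
\[
v(x)=\int_y^xe_z(x)\,\frac{2(\theta(z)-rK(s))}{\sigma^2(z)}\,dz .
\]
Since $v(a(s))>0$, we have $\theta>rK(s)$ somewhere to the left of $y$, and hence everywhere to its right. Thus $v>0$ on $(y,+\infty)$.
\end{remark}

\begin{remark}\label{rem-b0}
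Since $b>l$, we have $b_0>0$ whenever $K_0>0$. If $K_0=0$ and $\theta>0$, then $b_0=0$. Indeed, $e^{-rt}X_tI_{\{t<\zeta\}}$ is then a supermartingale, so $V_0(x)=x$. If $b_0$ were positive, Proposition \ref{prop-direct}(iv) would give $\theta=0$ a.e. on $(0,b_0)$.
\end{remark}

\section{On the uniqueness of the diffusion}

Let $X$ and $\tilde X$ be two diffusions with the same critical levels $(a,b)$. Objects attached to $\tilde X$ carry a tilde. We compare the two models through
\begin{equation}\label{eq-R}
R(x,s)\triangleq\frac{\tilde u_s(x)-u_s(x)}{c_1(s)\varphi(x)}
=P(x)Z(s)+U(x)Q(s)-F(x)-\frac{c_2(s)}{c_1(s)},
\end{equation}
where
\[
P\triangleq\frac{\tilde\psi}{\varphi},\qquad U\triangleq\frac{\tilde\varphi}{\varphi},\qquad
Q\triangleq\frac{\tilde c_2}{c_1},\qquad Z\triangleq\frac{\tilde c_1}{c_1}.
\]
This normalization serves two purposes. It removes $u_s$ from the mixed derivative of $R$. It also makes $P'>0$ and $Q'>0$, however different the diffusions are, because $P$ and $Q$ are quotients of an increasing function by a decreasing one. We may therefore define the continuous functions
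\[
p(x)\triangleq\frac{U'(x)}{P'(x)},\qquad q(s)\triangleq-\frac{Z'(s)}{Q'(s)},
\]
and we have
\begin{equation}\label{eq-mixed}
\partial_s\partial_xR(x,s)=P'(x)Q'(s)\big(p(x)-q(s)\big).
\end{equation}

\begin{lemma}\label{lem-mono}
Let $\Lambda:\mathbb R\to[0,1]$ be continuous and non-decreasing, and set
\[
\mathcal E(s)\triangleq\int_{a(s)}^{b(s)}\Lambda(p(x))\,\partial_xR(x,s)\,dx .
\]
Then $\mathcal E$ is $C^1$ and
\begin{equation}\label{eq-E}
\mathcal E'(s)=Q'(s)\int_{a(s)}^{b(s)}\big(\Lambda(p(x))-\Lambda(q(s))\big)\big(p(x)-q(s)\big)P'(x)\,dx\ \ge\ 0 .
\end{equation}
\end{lemma}

\begin{proof}
The boundary values in \eqref{eq-fit} and \eqref{eq-w} are the same for both diffusions. Hence $R$, $\partial_xR$ and $\partial_sR$ all vanish at $x=a(s)$ and at $x=b(s)$.

Fix $x$. Since $\partial_xR$ vanishes on the two curves, the function
\[
s\mapsto\partial_xR(x,s)\,I_{\{b^{-1}(x)<s<a^{-1}(x)\}}
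\]
is continuous and piecewise $C^1$ on $(0,+\infty)$. By Fubini's theorem and \eqref{eq-mixed}, $\mathcal E$ is a primitive of the continuous function
\[
s\mapsto Q'(s)\int_{a(s)}^{b(s)}\Lambda(p(x))\big(p(x)-q(s)\big)P'(x)\,dx .
\]
Since $\partial_sR$ vanishes on the two curves, integrating \eqref{eq-mixed} in $x$ gives
\begin{equation}\label{eq-mean}
\int_{a(s)}^{b(s)}\big(p(x)-q(s)\big)P'(x)\,dx=0 .
\end{equation}
We may therefore replace $\Lambda(p(x))$ by $\Lambda(p(x))-\Lambda(q(s))$, which gives \eqref{eq-E}.
\end{proof}

\begin{lemma}\label{lem-zero}
Suppose that $b_0=0$, or that $b_0>0$ and $V_0=\tilde V_0$ on $(0,b_0]$. Then
\[
\lim_{s\to0}\int_{a(s)}^{b(s)}|\partial_xR(x,s)|\,dx=0 .
\]
\end{lemma}

\begin{proof}
By (S2), $u_s$ and $\tilde u_s$ are positive and increasing on $[a(s),+\infty)$. So are $u_s/\varphi$ and $\tilde u_s/\varphi$. Hence, for $y>a(s)$,
\begin{equation}\label{eq-TV}
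\int_{a(s)}^{y}|\partial_xR(x,s)|\,dx\le\frac{u_s(y)+\tilde u_s(y)}{c_1(s)\varphi(y)} .
\end{equation}
If $b_0=0$, take $y=b(s)$. The numerator is at most $2b(s)\to0$, and the denominator increases as $s\downarrow0$.

If $b_0>0$, fix $y\in(0,b_0)$. By Proposition \ref{prop-direct}(iv), $\partial_xR(\cdot,s)$ converges locally uniformly on $\mathcal I$ as $s\to0$, and the limit vanishes on $(0,b_0]$. So the integral over $[y,b(s)]$ tends to $0$. The right side of \eqref{eq-TV} tends to $2F(y)$, which is arbitrarily small for small $y$.
\end{proof}

We can now prove the first main result.

\begin{theorem}\label{thm-unique}
Under Assumptions A and B, let $X$ and $\tilde X$ have the same critical levels $(a,b)$. If $b_0>0$, assume in addition that $V_0=\tilde V_0$ on $(0,b_0]$. Then $\mu=\tilde\mu$ and $\sigma=\tilde\sigma$ almost everywhere on $\mathcal I$.
\end{theorem}

\begin{proof}
{\bf Step 1.} We show that $p\le0$. Fix $\varepsilon>0$, and apply Lemma \ref{lem-mono} with $\Lambda(z)=\min\{(z-\varepsilon)^+,1\}$. The quotient $U/P=1/\tilde F$ is decreasing, so $U'P\le UP'$, that is, $p\le1/\tilde F$. Hence $\Lambda(p(x))=0$ for all large $x$. Since $a(+\infty)=+\infty$, we get $\mathcal E(s)=0$ for all large $s$. By Lemma \ref{lem-zero}, $\mathcal E(0+)=0$. Being non-decreasing, $\mathcal E$ vanishes identically.

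The integrand in \eqref{eq-E} is continuous and non-negative, so it vanishes too. Thus $\Lambda(p(x))=\Lambda(q(s))$ whenever $a(s)<x<b(s)$. The intervals $(a(s),b(s))$ cover $\mathcal I$, as one sees by taking $s$ slightly smaller than $a^{-1}(x)$. So $\Lambda\circ p$ is locally constant on $\mathcal I$, and therefore identically zero. This means that $p\le\varepsilon$, and $\varepsilon$ was arbitrary.

{\bf Step 2.} By Step 1, $\tilde\varphi/\varphi$ is non-increasing. Exchanging $X$ and $\tilde X$ shows that it is constant. So $p\equiv0$, and then $q\equiv0$ by \eqref{eq-mean}. Thus $U$ and $Z$ are positive constants, and $\partial_xR(x,s)=ZP'(x)-F'(x)$ does not depend on $s$. It vanishes at $s=a^{-1}(x)$, so $ZP-F$ is constant.

Consequently both $\tilde\varphi$ and $\tilde\psi$ are linear combinations of $\psi$ and $\varphi$. Two independent solutions of \eqref{eq-L} determine $2r/\sigma^2$ and $2\mu/\sigma^2$ almost everywhere, and the theorem follows.
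\end{proof}

\begin{corollary}[Constant exercise multiples]\label{cor-gbm}
Let $K(s)=\kappa s$ with $\kappa\ge0$. If $X$ has critical levels of the form $a(s)=a_*s$ and $b(s)=b_*s$, then $X$ is a geometric Brownian motion.
\end{corollary}

\begin{proof}
For $c>0$, the diffusion $X/c$ has coefficients $\mu(cx)/c$ and $\sigma(cx)/c$. Since $g_{cs}(cx)=cg_s(x)$, its value function is $V_{cs}(cx)/c$, so it has the same critical levels as $X$. Here $b_0=0$. Theorem \ref{thm-unique} gives $\mu(cx)=c\mu(x)$ and $\sigma(cx)=c\sigma(x)$ for a.e. $x$. By Fubini's theorem, $\mu(x)/x$ and $\sigma(x)/x$ are a.e. constant.
\end{proof}

\begin{remark}
The function $\rho=-\partial_x\partial_s\log u_s(x)$ solves the Liouville equation $\partial_x\partial_s\log\rho=2\rho$ in the sense of distributions. When $b_0=0$, the conditions \eqref{eq-fit} and \eqref{eq-w} prescribe both marginals of its restriction to the continuation region. The same equation with prescribed marginals governs the restricted Mallows permutations of Gorin and Kenyon \cite{GK}, who prove a uniqueness result on bounded rectilinear domains for a small coupling constant. We do not use this connection.
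\end{remark}

\section{On the existence of the diffusion}

We begin with zero strike. Until the end of the proof of Proposition \ref{prop-exist}, $a$ and $b$ are given functions with the following properties.
\begin{enumerate}
\item[(N)] The functions $a,b:(0,+\infty)\to\mathcal I$ are continuous and strictly increasing, $a(s)<s<b(s)$, and $a(+\infty)=+\infty$. Both inverses are locally absolutely continuous on $\mathcal I$, and $(a^{-1})'>0$ a.e.
\end{enumerate}
In terms of $\alpha=2r/\sigma^2$ and $\beta=2\theta/\sigma^2$, equation \eqref{eq-L} reads
\begin{equation}\label{eq-ab}
v''=\alpha\,(v-xv')+\beta v' .
\end{equation}
We look for coefficients of the form
\begin{equation}\label{eq-xieta}
\alpha=(\xi\circ a^{-1})\,(a^{-1})',\qquad \beta=(\eta\circ b^{-1})\,(b^{-1})',
\end{equation}
with $\beta=0$ on $(0,b_0]$. Here $\xi$ and $\eta$ are Borel functions satisfying
\begin{equation}\label{eq-box}
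0<\xi(s)\le\bar\xi(s)\triangleq\frac1{s\,(s-a(s))},\qquad 0<\eta(s)\le\bar\eta(s)\triangleq\frac1{b(s)-s}.
\end{equation}
Thus $\alpha\,dx$ and $\beta\,dx$ are the images of $\xi\,ds$ and $\eta\,ds$ under $a$ and $b$. Both $\alpha$ and $\beta$ are locally integrable on $\mathcal I$, since $\bar\eta$ is bounded near $0$ when $b_0>0$. Also $\alpha>0$ a.e., so (S1) and (S2) apply to \eqref{eq-ab}.

Let $n_y$ and $m_y$ be the solutions of \eqref{eq-ab} that are tangent at $y$ to the functions $1$ and $x$:
\[
n_y(y)=1,\quad n_y'(y)=0,\qquad m_y(y)=y,\quad m_y'(y)=1 .
\]
Then $e_y=m_y-yn_y$, and variation of constants gives
\begin{equation}\label{eq-nm}
n_y(x)=1+\int_y^xe_z(x)\alpha(z)\,dz,\qquad m_y(x)=x+\int_y^xe_z(x)\beta(z)\,dz .
\end{equation}
For zero strike, \eqref{eq-fit} says that $s\,n_{a(s)}=m_{b(s)}$. This is the identity that we have to arrange.

\begin{lemma}\label{lem-nm}
Let $\alpha,\beta$ be given by \eqref{eq-xieta} and \eqref{eq-box}.
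\begin{enumerate}
\item[(i)] We have $n_y(x)>1$ for $x\ne y$, and $m_y(x)\ge x$ for all $x$. Moreover, $m_{b(s)}(x)>x$ for $x<b(s)$.
\item[(ii)] If $v$ is a positive solution, every critical point of $v(x)/x$ is a global minimum point. The derivative of $e_z(x)/x$ is positive on $\mathcal I$.
\item[(iii)] On $[a(s),b(s)]$, the function $n_{a(s)}(x)/x$ has a unique minimum point $y_1(s)$, and $m_{b(s)}$ has a unique minimum point $y_2(s)$. Both points are continuous in $s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from \eqref{eq-nm} and (S1), because $\beta$ has positive integral over every interval in $(b_0,+\infty)$.

If $y$ is a critical point of $v(x)/x$, then $v=(v(y)/y)\,m_y$. Together with (i), this proves the first claim of (ii). It also shows that $e_z(x)/x$ has no critical point, since $e_z$ has a zero and $m_y$ does not. Its derivative at $z$ is $1/z>0$.

The uniqueness of $y_2(s)$ follows from (S2). Suppose that $n_{a(s)}(x)/x$ has two minimum points $y<z$ in $[a(s),b(s)]$. By (ii), it is constant on $[y,z]$. Then $\beta=0$ a.e. on $[y,z]$, so $z\le b_0$. Since $x$ solves \eqref{eq-ab} on $(0,b_0]$, the function $n_{a(s)}$ is a positive multiple of $x$ on that interval. This contradicts $n_{a(s)}'(a(s))=0$. The continuity of $y_1$ and $y_2$ follows from their uniqueness.
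\end{proof}

\begin{lemma}\label{lem-conv}
Let $\alpha_j,\beta_j,\alpha,\beta$ be non-negative and locally integrable. Suppose that $\int_y^z\alpha_j\to\int_y^z\alpha$ and $\int_y^z\beta_j\to\int_y^z\beta$ for all $y,z\in\mathcal I$. Let $v_j$ solve \eqref{eq-ab} with coefficients $\alpha_j,\beta_j$, and suppose that $y_j\to y\in\mathcal I$ and that $(v_j(y_j),v_j'(y_j))$ converges. Then $v_j$ converges in $C^1_{\rm loc}(\mathcal I)$ to the solution of \eqref{eq-ab} with the limiting data at $y$.
\end{lemma}

\begin{proof}
The primitives of $\alpha_j$ and $\beta_j$ are monotone and have continuous limits. So they converge locally uniformly and are locally equicontinuous. By Gronwall's inequality, $v_j$ and $v_j'$ are locally bounded, uniformly in $j$. The integrated form of \eqref{eq-ab} then shows that the $v_j'$ are locally equicontinuous. Every limit point of $(v_j)$ in $C^1_{\rm loc}$ solves the limiting initial value problem, whose solution is unique.
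\end{proof}

\begin{proposition}\label{prop-exist}
If $(a,b)$ satisfies {\rm (N)}, there are continuous functions $\xi,\eta$ satisfying \eqref{eq-box} such that
\[
v_s\triangleq s\,n_{a(s)}=m_{b(s)}\qquad\text{for every }s>0 .
\]
\end{proposition}

\begin{proof}
We often omit the argument $s$ of $a,b,y_1,y_2$. Put
\[
N(x,s)\triangleq n_{a(s)}(x)/x,\qquad M(x,s)\triangleq m_{b(s)}(x),
\]
and define the two defects
\[
\Delta_1(s)\triangleq N(y_1(s),s)-1/s,\qquad \Delta_2(s)\triangleq M(y_2(s),s)-s .
\]
The minima of $N$ and $M$ play the role of indifference indices, in the spirit of \cite{W80,K14}. We choose $\xi$ and $\eta$ so that each defect satisfies a homogeneous linear differential inequality.

{\bf Step 1. A fixed point.} Given $(\xi,\eta)$ as in \eqref{eq-box}, define
\begin{equation}\label{eq-map}
\xi^*(s)\triangleq\frac{1}{s\,\big(s\,m_a(y_1)/y_1-a\big)},\qquad
\eta^*(s)\triangleq\frac1{b\,n_b(y_2)-s}.
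\end{equation}
By Lemma \ref{lem-nm}, these functions are continuous and again satisfy \eqref{eq-box}. By \eqref{eq-box} and Gronwall's inequality, the denominators are bounded above, locally uniformly in $s$ and uniformly in $(\xi,\eta)$. So there are positive continuous functions $\underline\xi,\underline\eta$, independent of $(\xi,\eta)$, with $\xi^*\ge\underline\xi$ and $\eta^*\ge\underline\eta$.

Let $\mathcal K$ be the set of pairs with $\underline\xi\le\xi\le\bar\xi$ and $\underline\eta\le\eta\le\bar\eta$. Choose a positive continuous weight $\omega$ with $\bar\xi,\bar\eta\in L^2(\omega\,ds)$. In the weak topology of $L^2(\omega\,ds)^2$, the set $\mathcal K$ is non-empty, convex, compact and metrizable, and \eqref{eq-map} maps it into itself.

Suppose that $(\xi_j,\eta_j)\to(\xi,\eta)$ in $\mathcal K$. Then Lemma \ref{lem-conv} applies to the coefficients \eqref{eq-xieta}. For each $s$, the minimum points $y_1,y_2$ converge, because they are unique in the limit. Hence $(\xi_j^*,\eta_j^*)\to(\xi^*,\eta^*)$ pointwise, and in $\mathcal K$ by dominated convergence. By the Schauder--Tychonoff theorem, there is a pair with $\xi=\xi^*$ and $\eta=\eta^*$. We fix this pair, which is continuous.

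{\bf Step 2. The defects are non-negative.} By \eqref{eq-nm},
\[
\partial_sN(x,s)=-\xi(s)\,e_{a}(x)/x,\qquad \partial_sM(x,s)=-\eta(s)\,e_{b}(x),
\]
and these derivatives are jointly continuous. Inserting $e_y=m_y-yn_y$ and using \eqref{eq-map}, we find
\begin{equation}\label{eq-env}
(\partial_sN)(y_1,s)=-\frac1{s^2}+a\,\xi\,\Delta_1,\qquad (\partial_sM)(y_2,s)=1-\eta\,\Delta_2 .
\end{equation}
By (S2), $N(\cdot,s)$ decreases on $(0,a]$ and $M(\cdot,s)$ increases on $[b,+\infty)$. So $y_1$ minimizes $N(\cdot,s)$ over $(0,b]$, and $y_2$ minimizes $M(\cdot,s)$ over $[a,+\infty)$. Since $a$ and $b$ increase, for $t>s$ we obtain
\begin{align*}
N(y_1(t),t)-N(y_1(s),s)&\le N(y_1(s),t)-N(y_1(s),s),\\
M(y_2(t),t)-M(y_2(s),s)&\ge M(y_2(t),t)-M(y_2(t),s).
\end{align*}
By \eqref{eq-env}, the upper and lower right Dini derivatives satisfy
\[
D^+\Delta_1\le a\,\xi\,\Delta_1,\qquad D_+\Delta_2\ge-\eta\,\Delta_2 .
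\]
Hence $\Delta_1(s)\exp(-\int_1^sa\xi)$ is non-increasing and $\Delta_2(s)\exp(\int_1^s\eta)$ is non-decreasing.

If $\Delta_1(s_0)<0$, then $\Delta_1(s)\le\Delta_1(s_0)$ for all $s>s_0$, which contradicts $\Delta_1(s)\ge-1/s$. If $\Delta_2(s_0)<0$, then $\Delta_2(s)\le\Delta_2(s_0)$ for all $s<s_0$, which contradicts $\Delta_2(s)\ge-s$. Therefore $\Delta_1,\Delta_2\ge0$.

{\bf Step 3. The defects vanish.} Fix $s$ and put $d=s\,n_a-m_b$. Step 2 gives $d(a)\le0\le d(b)$. By (S1),
\begin{equation}\label{eq-dz}
d=c\,e_z\qquad\text{for some }c\ge0\text{ and }z\in[a,b].
\end{equation}
By (S1) and Lemma \ref{lem-nm}(ii), both $d$ and $d(x)/x$ are non-decreasing. Evaluating their derivatives at $a$ and at $b$, respectively, gives $\partial_xM(a,s)\le0$ and $\partial_xN(b,s)\ge0$. On the other hand, $\partial_xM(b,s)>0$ and $\partial_xN(a,s)<0$. So $M(\cdot,s)$ and $N(\cdot,s)$ have critical points in $[a,b]$. By (S2) and Lemma \ref{lem-nm}(ii), $y_1$ and $y_2$ are minimum points over the whole of $\mathcal I$.

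This holds for every $s$. So, for $t>s$, we now also have
\begin{align*}
N(y_1(t),t)-N(y_1(s),s)&\ge N(y_1(t),t)-N(y_1(t),s),\\
M(y_2(t),t)-M(y_2(s),s)&\le M(y_2(s),t)-M(y_2(s),s).
\end{align*}
Thus $D_+\Delta_1\ge a\xi\Delta_1\ge0$ and $D^+\Delta_2\le-\eta\Delta_2\le0$.

The function $\Delta_1$ is non-negative and non-decreasing, and $\Delta_1(s)\le N(a,s)=1/a(s)\to0$ as $s\to+\infty$. Hence $\Delta_1\equiv0$. The function $\Delta_2$ is non-negative and non-increasing, so it suffices to show that $\Delta_2(0+)=0$. If $b_0=0$, this follows from $\Delta_2(s)\le M(b,s)=b(s)$. If $b_0>0$, it follows from $\Delta_2(s)\le m_{b(s)}(x)\to m_{b_0}(x)=x$, which holds for every $x\in(0,b_0)$.

{\bf Step 4. Conclusion.} We now know that $s\,n_a(y_1)=y_1$ and $m_b(y_2)=s$. In particular $y_1\ne a$, because $a<s$. Lemma \ref{lem-nm}(i) then gives $y_2\le s<y_1$, as well as $d(y_2)\ge0\ge d(y_1)$. Since $e_z$ is strictly increasing, we must have $c=0$ in \eqref{eq-dz}.
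\end{proof}

We return to a general strike function. A pair of functions $a,b:(0,+\infty)\to\mathcal I$ is called {\it admissible} if it satisfies the following three conditions.
\begin{enumerate}
\item[(C1)] Both functions are continuous and strictly increasing, $a<l<b$, $a(0+)=0$ and $a(+\infty)=+\infty$. Either $b_0=0$ or $b_0>K_0$.
\item[(C2)] Both inverses are locally absolutely continuous on $\mathcal I$, and $(a^{-1})'>0$ a.e.
\item[(C3)] With $k\triangleq K\circ b^{-1}$ and the convention $1/0=+\infty$,
\[
\log\frac{b(s)-K(s)}{s}<\int_{a(s)}^{b(s)}\frac{dx}{(x-k(x))^+}\qquad\text{for every }s>0 .
\]
\end{enumerate}

Assume (C1) and (C2). The reduction to zero strike uses the positive function $H_0$ on $(b_0,+\infty)$ defined by
\begin{equation}\label{eq-H0}
\frac{H_0'(x)}{H_0(x)}=\frac1{x-k(x)} .
\end{equation}
If $b_0=0$, we normalize it by $H_0(1)=1$. If $b_0>0$, we put $H_0(x)=x-K_0$ on $(0,b_0]$ and require continuity at $b_0$. Set
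\[
\lambda(s)\triangleq H_0'(b(s))=\frac{H_0(b(s))}{b(s)-K(s)},\qquad T(s)\triangleq s\lambda(s).
\]
Let $\mathcal H$ be the set of functions $H\in C^1(\mathcal I)$, with positive and locally absolutely continuous derivative, such that
\begin{equation}\label{eq-class}
H(0+)=0,\qquad H=H_0\ \text{ on }(b_0,+\infty),\qquad H_0\le H<T\circ a^{-1}\ \text{ on }\mathcal I .
\end{equation}

\begin{lemma}\label{lem-H}
Assume {\rm (C1)} and {\rm (C2)}.
\begin{enumerate}
\item[(i)] We have $H_0(x)\ge\lambda(s)(x-K(s))$ on $\mathcal I$, with equality at $b(s)$, and $T(s)<H_0(b(s))$. The function $T$ and every $H\in\mathcal H$ are $C^1$ diffeomorphisms of $(0,+\infty)$.
\item[(ii)] Condition {\rm (C3)} is equivalent to $H_0\circ a<T$.
\item[(iii)] Suppose that {\rm (C3)} holds. If $b_0=0$, then $\mathcal H=\{H_0\}$. If $b_0>0$, then $\mathcal H$ is infinite.
\end{enumerate}
\end{lemma}

\begin{proof}
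(i) The derivative $H_0'$ is positive and locally absolutely continuous on $\mathcal I$, and $H_0''/H_0'=k'/(x-k)\ge0$ a.e. on $(b_0,+\infty)$. So $H_0$ is convex, and $\lambda(s)(x-K(s))$ is its tangent at $b(s)$. The inequality $T<H_0\circ b$ is the same as $l<b$. A change of variables gives
\[
\log\frac{\lambda(t)}{\lambda(s)}=\int_s^t\frac{K'(z)}{b(z)-K(z)}\,dz .
\]
Thus $\lambda$ is $C^1$ and non-decreasing, and $T$ is a diffeomorphism. Since $H_0'/H_0\ge1/x$ on $(b_0,+\infty)$, we have $H_0(+\infty)=+\infty$, which proves the claim for $H$.

(ii) If $H_0(a(s))>0$, the integral in (C3) equals $\log\big(H_0(b(s))/H_0(a(s))\big)$, and the two inequalities are the same. Otherwise $a(s)\le K_0<b_0$, the integral is infinite, and both inequalities hold.

(iii) If $b_0=0$, then $H_0'/H_0\ge1/x$ gives $H_0(0+)=0$. So $\mathcal H=\{H_0\}$ by (ii). Let $b_0>0$. If $K_0=0$, then again $H_0\in\mathcal H$. If $K_0>0$, define
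\[
H(x)=\int_0^{b_0}(x-z)^+\nu(z)\,dz\qquad\text{for }x\le b_0,
\]
where $\nu$ is a positive probability density on $(0,b_0)$ with mean $K_0$. Then $H\ge H_0$, and $H$ joins $H_0$ at $b_0$ in a $C^1$ way. The function $\Theta=T\circ a^{-1}$ is continuous, increasing and strictly larger than $H_0^+$. So $H<\Theta$ if we choose $\nu\le\varepsilon\Theta$ outside $(K_0-\varepsilon,K_0+\varepsilon)$, with $\varepsilon$ small. Thus $\mathcal H$ is non-empty. Adding to one of its elements a small non-negative smooth function with compact support in $(0,b_0)$ gives another element.
\end{proof}

The next theorem is the second main result.

\begin{theorem}\label{thm-main}
Let $K$ satisfy Assumption B. A pair $(a,b)$ is the pair of critical levels of a diffusion satisfying Assumption A if and only if it is admissible. For an admissible pair, the following holds.
\begin{enumerate}
\item[(i)] If $b_0=0$, there is exactly one such diffusion.
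\item[(ii)] If $b_0>0$, then for each $H\in\mathcal H$ there is exactly one such diffusion with $V_0=H$ on $(0,b_0]$, and every such diffusion arises in this way. In particular, there are infinitely many.
\end{enumerate}
\end{theorem}

\begin{proof}
{\bf Step 1. Necessity.} Let $X$ have critical levels $(a,b)$. Conditions (C1) and (C2) were proved in Section 2. Put $H=H_0$ on $(b_0,+\infty)$ and $H=V_0$ on $(0,b_0]$. By Proposition \ref{prop-direct}(iv), $H$ is positive, and its derivative is positive and locally absolutely continuous. Also $H\ge H_0$, because $V_0\ge g_0$. By \eqref{eq-fit} and \eqref{eq-H0},
\[
\frac{H'(x)}{H(x)}=\frac{u_t'(x)}{u_t(x)}=\frac{\psi'(x)+C(t)\varphi'(x)}{\psi(x)+C(t)\varphi(x)}\qquad\text{for }t=b^{-1}(x),
\]
where $C=c_2/c_1$ and $C(0)=0$. The function $C$ is strictly increasing, so for fixed $x$ the last quotient is strictly decreasing in $t$. If $x<b(s)$, then $b^{-1}(x)<s$, and hence $u_s'(x)/u_s(x)<H'(x)/H(x)$. Integration over $(a(s),b(s))$ gives
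\[
\frac{b(s)-K(s)}{s}<\frac{H(b(s))}{H(a(s))},\qquad\text{that is,}\qquad H(a(s))<T(s).
\]
By Lemma \ref{lem-H}(ii), (C3) holds. The same inequality gives $H(0+)=0$, so $H\in\mathcal H$.

{\bf Step 2. Construction.} Let $(a,b)$ be admissible and $H\in\mathcal H$. By Lemma \ref{lem-H} and \eqref{eq-class}, the pair
\begin{equation}\label{eq-hat}
\hat a\triangleq H\circ a\circ T^{-1},\qquad \hat b\triangleq H\circ b\circ T^{-1}
\end{equation}
satisfies (N). Let $\alpha,\beta$ and $(v_t)_{t>0}$ be given by Proposition \ref{prop-exist} for this pair. Define $\sigma$ and $\mu$ almost everywhere by
\begin{equation}\label{eq-musigma}
\frac{2r}{\sigma^2}=(H')^2\,\alpha(H),\qquad
-\frac{2\mu}{\sigma^2}=\frac{H''}{H'}+H'\cdot\big(\beta(H)-H\,\alpha(H)\big).
\end{equation}
Both right sides are locally integrable, so Assumption A holds. By the chain rule, $v\circ H$ solves \eqref{eq-L} whenever $v$ solves \eqref{eq-ab}.

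{\bf Step 3. Verification.} Consider the solution $u_s\triangleq(v_{T(s)}\circ H)/\lambda(s)$. By Lemmas \ref{lem-nm}(i) and \ref{lem-H}(i),
\[
u_s\ \ge\ \max\{s,\,H/\lambda(s)\}\ \ge\ g_s\qquad\text{on }\mathcal I .
\]
The first inequality is strict on $(a(s),b(s))$, and both are equalities at $a(s)$ and $b(s)$. By (S3), $V_s=u_s$ on $[a(s),b(s)]$. So $V_s>g_s$ inside this interval, and $V_s=g_s$ at its endpoints.

If $x<a(s)$, then $x=a(t)$ with $t<s$. Since $g_s\le(s/t)g_t$, we get $V_s(x)\le(s/t)V_t(x)=s$. If $x>b(s)$, then $x=b(t)$ with $t>s$. Since $g_s\le g_t+K(t)-K(s)$, we get $V_s(x)\le V_t(x)+K(t)-K(s)=x-K(s)$. Hence the diffusion has critical levels $(a,b)$.

If $b_0>0$, then $\beta=0$ on $(0,H(b_0)]$, so $H$ solves \eqref{eq-L} on $(0,b_0]$. Moreover, $H(b_0)=b_0-K_0$ and $H'(b_0)=1$. By Proposition \ref{prop-direct}(iv), $V_0=H$ on $(0,b_0]$. The remaining claims follow from Theorem \ref{thm-unique} and Lemma \ref{lem-H}(iii).
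\end{proof}

\begin{corollary}[Fixed strike]\label{cor-fixed}
If $K$ is constant, the critical levels are exactly the pairs satisfying {\rm (C1)} and {\rm (C2)}. If $K\equiv0$, any two increasing $C^1$ diffeomorphisms $a,b$ of $(0,+\infty)$ with $a(s)<s<b(s)$ are the critical levels of exactly one diffusion. Its coefficients can be chosen continuous, and then
\[
\sigma^2(a(s))\ \ge\ 2r\,s\,\big(s-a(s)\big)\,a'(s)\qquad\text{for every }s>0 .
\]
\end{corollary}

\begin{proof}
For constant $K$, condition (C3) reduces to $a(s)-K<s$, which is part of (C1). In the second statement $b_0=0$, and $H_0$ and $T$ are the identity. The coefficients \eqref{eq-xieta} are continuous because $\xi$ and $\eta$ are. The last inequality is $\xi\le\bar\xi$, since $\xi(s)=2ra'(s)/\sigma^2(a(s))$.
\end{proof}

The bounds \eqref{eq-box} involve no derivatives of the critical levels. This leads to a stability result.

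\begin{proposition}[Continuous dependence]\label{prop-stable}
Let $X^j$ and $X$ have critical levels $(a_j,b_j)$ and $(a,b)$ for the same strike function, with $b_j(0+)=b(0+)=0$. Suppose that $a_j\to a$ and $b_j\to b$ on a dense subset of $(0,+\infty)$. Then, for every $s>0$, the value functions $V_s^j$ converge to $V_s$ uniformly on $\mathcal I$.
\end{proposition}

\begin{proof}
By monotonicity, the levels and their inverses converge locally uniformly. Let $H_j$ and $H$ be the corresponding functions \eqref{eq-H0}. Then $H_j\to H$ in $C^1_{\rm loc}$. Hence $\lambda_j$, $T_j$, the functions $\hat a_j,\hat b_j$ of \eqref{eq-hat}, and $\hat a_j^{-1},\hat b_j^{-1}$ all converge locally uniformly.

By Theorem \ref{thm-main}(i), $X^j$ is the diffusion constructed above from a fixed point $(\xi_j,\eta_j)$. By \eqref{eq-box}, \eqref{eq-map} and Gronwall's inequality, $\xi_j$ and $\eta_j$ are locally bounded above and away from zero, uniformly in $j$. Every subsequence therefore has a further subsequence along which they converge weakly in $L^2_{\rm loc}$. The limits $\xi,\eta$ satisfy \eqref{eq-box} for $(\hat a,\hat b)$.

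Define $\alpha,\beta$ by \eqref{eq-xieta} for $(\hat a,\hat b)$. By Lemma \ref{lem-conv}, the solutions $v_t^j$ converge in $C^1_{\rm loc}$, locally uniformly in $t$, and the identity $t\,n_{\hat a(t)}=m_{\hat b(t)}$ holds in the limit. By Step 3 of the last theorem, \eqref{eq-musigma} defines a diffusion with critical levels $(a,b)$, and this must be $X$. Hence $u_s^j\to u_s$ locally uniformly, along the whole sequence. Since $V_s^j$ equals $u_s^j$ on $[a_j(s),b_j(s)]$ and equals $g_s$ elsewhere, the claim follows.
\end{proof}

We close with the model of \cite{GS01}, in which both cases of Theorem \ref{thm-main} appear.

\begin{example}
Let $X$ be a geometric Brownian motion whose drift rate is smaller than $r$. For a positive strike, its continuation region is an interval with both endpoints in $\mathcal I$ (see \cite{GS01} or \cite[Example 3.1]{HS17}). By Remark \ref{rem-cont}, $X$ has critical levels.

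If the strike $K>0$ is fixed, then $b_0>0$. So infinitely many other diffusions have the same critical levels as $X$ for every guarantee $l>K$.

If $K(s)=\kappa s$ with $\kappa>0$, then scaling gives $a(s)=a_*s$ and $b(s)=b_*s$, and no other diffusion has these levels. Here $k(x)=\kappa x/b_*$, so the pair is admissible exactly when
\[
0<a_*<1+\kappa<b_*\qquad\text{and}\qquad \Big(\frac{b_*}{a_*}\Big)^{b_*/(b_*-\kappa)}>b_*-\kappa .
\]
By Theorem \ref{thm-main} and Corollary \ref{cor-gbm}, each such pair of multiples comes from exactly one diffusion, which is a geometric Brownian motion. The last inequality is a real restriction. For fixed $b_*$ it fails when $a_*$ is close to $1+\kappa$, by Lemma \ref{lem-H} and the strict convexity of $H_0(x)=x^{b_*/(b_*-\kappa)}$. No diffusion satisfying Assumption A has such multiples as its critical levels.
\end{example}

\end{document}
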